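\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\EA}{$(\mu+1)$~EA}

\title{A Sharp Threshold for the $(\mu+1)$~EA on OneMax\\ with Reevaluated Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Populations are known to protect evolutionary algorithms against noise. We determine how much protection a population of size $\mu$ gives to the mutation-only \EA{} on OneMax, with mutation rate $1/n$ and additive Gaussian noise $\mathcal N(0,\sigma^2)$ that is drawn afresh in every iteration. Friedrich, K\"otzing, Krejca and Sutton showed that polynomial populations fail for $\sigma^2\ge n^3$. We prove that there is a sharp threshold at $\sigma^2=2\ln^3\mu$, provided that $\ln\mu=\omega(\ln\ln n)$ and $\ln\mu\le n^{1/5}$. If the variance is a constant factor below the threshold, then $O(\mu n\ln^2\mu)$ iterations suffice with high probability. If it is a constant factor above, then $e^{\Omega(n)}$ iterations are needed. Hence polynomial budgets can handle variance $O(\log^3 n)$ and no more. For $\sigma^2=\omega(\log^3 n)$ with $\sigma^2\le\sqrt n$, the best population size needs $\exp((1+o(1))(2\sigma)^{2/3})$ evaluations.
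\end{abstract}

\section{Introduction}
Evolutionary algorithms are often applied to problems whose objective can only be measured with error. The simplest remedy is to enlarge the population and leave the algorithm as it is. A good solution then has many copies, and one unlucky measurement does little harm. It is natural to ask how much noise a given population can absorb in this way.

\medskip\noindent\textbf{Noisy search.}
Runtime analysis under noise goes back to Droste~\cite{Droste}. Gie{\ss}en and K\"otzing~\cite{GK} showed that the $(1+1)$~EA on OneMax tolerates Gaussian noise only up to a variance of order $1/\log n$, and that populations help in several noise models; see also~\cite{ADI}. Friedrich, K\"otzing, Krejca and Sutton~\cite{FKKS,FKKSj} call an algorithm \emph{gracefully scaling} if suitable parameters make its cost polynomial in $n$ and $\sigma^2$. They proved that the compact genetic algorithm, a model of sexual recombination, scales gracefully on OneMax. So do non-elitist algorithms with small mutation rates~\cite{DL} and the voting algorithm~\cite{RA}.

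The asexual competitor in~\cite{FKKS} is the \EA{} with reevaluation, which is shown there to fail for polynomial $\mu$ and $\sigma^2\ge n^3$. That argument needs noise that hides even a fitness difference of $n$. It leaves a wide range of variances undecided, and it does not say how the tolerable variance depends on~$\mu$. We know of no later work that determines this dependence.

\medskip\noindent\textbf{Our results on the noise threshold.}
We study the same algorithm on the same function. Fix $\delta>0$, and let $\ln\mu=\omega(\ln\ln n)$ and $\ln\mu\le n^{1/5}$. We prove that, with high probability, the number of iterations is
\[
O(\mu n\ln^2\mu)\quad\text{if }\sigma^2\le(2-\delta)\ln^3\mu,
\qquad\qquad
e^{\Omega(n)}\quad\text{if }\sigma^2\ge(2+\delta)\ln^3\mu
\]
(Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $\mu=n^k$, the critical variance is therefore $2k^3\ln^3n$. We also determine how far the algorithm is from scaling gracefully. For $\sigma^2=\omega(\log^3n)$ with $\sigma^2\le\sqrt n$, its cost under the best choice of $\mu$ is $\exp((1+o(1))(2\sigma)^{2/3})$ evaluations (Corollary~\ref{cor:cost}).

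\medskip\noindent\textbf{Biological motivation.}
Two ideas from population genetics predict the threshold. First, selection on a noisy trait acts on small genetic differences with a strength equal to the selection intensity divided by $\sigma$; see Kimura and Crow~\cite{KC}. The worst of $\mu+1$ noise values lies about $\sqrt{2\ln\mu}$ standard deviations out. Each wrong bit should thus multiply the risk of removal by $e^\beta$, where $\beta=\sqrt{2\ln\mu}/\sigma$. Second, Haigh~\cite{Haigh} showed that in a population with one harmful mutation per birth and selection strength $\beta$, the best class has equilibrium size about $\mu e^{-1/\beta}$. If this is less than one, then the best class is lost again and again, which is known as \emph{Muller's ratchet}. The equation $\mu e^{-1/\beta}=1$ is exactly $\sigma^2=2\ln^3\mu$.

The ratchet has been studied by diffusion and traveling-wave approximations~\cite{EPW,RWC}, also in the presence of beneficial mutations~\cite{Goyal}. Rigorous results for related models include~\cite{YEC,GSW}. These do not apply directly here: the removal probabilities depend on the whole population, the share of beneficial mutations falls from $1/2$ to $1/n$, and the population may be far from equilibrium. Our proofs do not show convergence to Haigh's equilibrium. They maintain a family of inequalities between the best individuals and the rest, chosen so that the unknown removal rate cancels from each of them.

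\section{Preliminaries}
The \emph{distance} of $x\in\{0,1\}^n$ is its number of zeros. Let $\sigma>0$. An evaluation of $x$ returns $\|x\|_1+Z$ with a fresh $Z\sim\mathcal N(0,\sigma^2)$. We write $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $h=\varphi/\Phi$. We use the standard fact that $h'(u)=-h(u)(u+h(u))\in(-1,0)$. Let $e_M=(1-o(1))\sqrt{2\ln M}$ be the expected maximum of $M$ independent standard normal variables.

\begin{definition}
For a pool of strings with distances $d_1,\dots,d_{\mu+1}$ and for $d\in\mathbb R$, let
\[
F(y)=\prod_j\Phi\Big(\frac{y-d_j}{\sigma}\Big),\qquad q(d)=\int h(u)F(d+\sigma u)\,\mathrm du .
\]
\end{definition}

The function $q$ is increasing. Conditioning on the noise of member $j$ shows that $q(d_j)$ is the probability that this member receives the lowest noisy fitness.

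\begin{lemma}\label{lem:sel}
Suppose that at least $M\ge1$ members of the pool have distance at least $d$. Then $q(d)\le1/M$ and
\[
e_M\;\le\;\sigma\,(\ln q)'(d)\;\le\;\sqrt{2\ln(1/q(d))}+2 .
\]
\end{lemma}
\begin{proof}
The first claim follows from monotonicity and $\sum_jq(d_j)=1$. Substituting $y=d+\sigma u$ and differentiating gives $\sigma(\ln q)'(d)=\E(U+h(U))$, where $U$ has density $h(u)F(d+\sigma u)/q(d)$.

For $a\ge0$ the ratio $\Phi(u-a)/\Phi(u)$ is nondecreasing in $u$, because $h$ is decreasing. So the density of $U$ is $\varphi(u)\Phi(u)^{M-1}$ times a nondecreasing function. Hence $U$ stochastically dominates the maximum of $M$ standard normal variables, and the lower bound follows.

Since $F(d+\sigma u)\le\Phi(u)$, the density of $U$ is at most $\varphi/q(d)$. With $a=\sqrt{2\ln(1/q(d))}$ we get $\E(U_+)\le a+\varphi(a)/q(d)\le a+1$. Finally, $u+h(u)\le u_++h(0)\le u_++1$.
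\end{proof}

\subsection{Algorithm}
The \EA{} starts with $\mu$ independent uniform strings. One \emph{iteration} has three steps.
\begin{enumerate}
\item Choose a parent uniformly from the population.
\item Create an offspring by flipping each bit independently with probability $1/n$.
\item Evaluate all $\mu+1$ strings afresh and remove the one with the lowest value.
\end{enumerate}
A \emph{generation} consists of $\mu$ iterations. Let $T$ be the number of iterations until $1^n$ is first created.

If the parent has distance $d$ and the offspring has distance $d+X$, then for all $z>0$,
\begin{equation}\label{eq:mgf}
\E(z^X)=\Big(1+\frac{z-1}n\Big)^{n-d}\Big(1+\frac{1/z-1}n\Big)^{d}\le e^{A_{d/n}(z)},
\qquad A_\eps(z):=(1-\eps)z+\frac\eps z-1 .
\end{equation}
Given the current population, the \emph{removal rate} is $r(d)=\mu\,\E(q(d))$, where the expectation is over the offspring. An individual at distance $d$ is removed in the next iteration with probability $r(d)/\mu$.

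\subsection{Drift}
Let $\E_t$ denote expectation given the first $t$ iterations. For a process $S$ we write $\Delta S=S_{t+1}-S_t$, and $\G S=\mu\E_t(\Delta S)$ for its drift per generation. If $S=\sum_jw(d_j)$ is a sum of nonnegative weights over the population, then
\begin{equation}\label{eq:drift}
\G S=\sum_j\E_t\big(w(d_j+X)\mathbf 1_{\{\text{offspring survives}\}}\bigm|\text{parent }j\big)-\sum_jr(d_j)w(d_j).
\end{equation}
We call the first sum the \emph{births} of $S$. By concavity, $\G\ln S\le\G S/S$.

For a converse, suppose that $w\le1$, that $S\ge2$, and that all individuals of positive weight have removal rate $O(1)$. Then $\Delta\ln S\ge\Delta S/S-|\Delta S|/S^2$, where $|\Delta S|=\Delta S+2(\Delta S)_-$ and $\mu\E_t((\Delta S)_-)=O(S)$. So for $|x|=O(1)$,
\begin{equation}\label{eq:log}
\G S\ge xS\quad\Longrightarrow\quad\G\ln S\ge x-O(1/S).
\end{equation}

The next lemma is Hajek's exponential moment argument~\cite{Hajek}, applied to several constraints at once.

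\begin{lemma}\label{lem:barrier}
Let $V^i$, $i\in I$, be finitely many adapted processes with $V_0^i\le-1$. Let $\vartheta$ be a stopping time, $0<\nu\le B$ and $0<\xi\le1/2$. Suppose that whenever $t<\vartheta$ and $\max_jV^j_t\le0$, there is for each $i$ a random variable $\Delta$ such that
\begin{enumerate}
\item[(i)] $V^i_{t+1}\le V^i_t+\Delta$ and $|\Delta|\le\xi$;
\item[(ii)] if $V^i_t>-1$, then $\E_t(\Delta)\le-\nu/\mu$ and $\E_t(\Delta_+)\le B/\mu$.
\end{enumerate}
Then the probability that $V^i_t>0$ for some $i$ and some $t\le\min\{\vartheta,t_1\}$ is at most $|I|(t_1+1)e^{-\nu/(8B\xi)}$.
\end{lemma}
\begin{proof}
Stop all processes at $\vartheta$ or when one of them becomes positive. Put $\theta=\nu/(4B\xi)$, so that $\theta\xi\le1/4$. If $V^i_t>-1$, then $\Delta^2\le\xi(2\Delta_+-\Delta)$ gives
\[
\E_t(e^{\theta\Delta})\le1+\theta(1-\theta\xi)\E_t(\Delta)+2\theta^2\xi B/\mu\le1 .
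\]
If $V_t^i\le-1$, then $e^{\theta V^i_{t+1}}\le e^{-\theta/2}$. Hence $\E(e^{\theta V^i_{t_1}})\le(t_1+1)e^{-\theta/2}$. Apply Markov's inequality and a union bound.
\end{proof}

\section{Results}
We treat the two sides of the threshold in turn and then optimize over $\mu$. Constants may depend on $\delta$, and they are chosen separately in each subsection.

\subsection{Above the Threshold}

\begin{theorem}\label{thm:lower}
For every $\delta>0$ there are $C,c>0$ with the following property. Let $L=\max\{\ln\mu,C\}$. If $L\le cn$ and $\sigma^2\ge(2+\delta)L^3$, then $\Pr(T\le e^{cn})\le e^{-cn}$.
\end{theorem}

Near the optimum, the best individuals can hold their position only if their removal rate averages at most about $1/e$. We show that at such a rate their descendants would outnumber the population.

The \emph{descendants} of a set of individuals include these individuals themselves, and also offspring that are removed at once. We first bound how fast descendants can move, using exponential weights in the spirit of~\cite{Lehre}.

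\begin{lemma}\label{lem:speed}
Let $1\le s\le\ln n$ and $x>0$, and run $\tau$ generations from any population.
\begin{enumerate}
\item[(a)] The individuals at distance at most $\ell$ have a descendant at distance at least $\ell+x$ with probability at most $\mu\exp(\tau e^{e^s}-sx)$.
\item[(b)] If $\ell\le e^{-s}n$, then the individuals at distance at least $\ell$ have a descendant at distance at most $\ell-x$ with probability at most $\mu\exp(4\tau-sx)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the weight $w(d)=e^{s(d-\ell)}$ in (a) and $w(d)=e^{s(\ell-d)_+}$ in (b). By~\eqref{eq:mgf}, the expected weight of an offspring is at most $\theta w(d)$, with $\theta=e^{e^s}$ in (a). In (b) we have $A_{d/n}(e^{-s})\le de^s/n\le1+(d-\ell)_+$. So the expected weight is at most $1+e\,w(d)$, and we may take $\theta=4$.

The total weight of all descendants so far, dead or alive, starts at no more than $\mu$. Its expectation grows by a factor of at most $1+\theta/\mu$ per iteration. Apply Markov's inequality.
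\end{proof}

In the rest of this subsection, asymptotic notation refers to $L\to\infty$, and $C$ is chosen last and large enough. Fix $b\in(1/2,1)$ with $b^2>2/(2+\delta)$, and put $\beta=b/L$. Wherever $q\ge1/(\mu L)$, the upper bound of Lemma~\ref{lem:sel} gives $(\ln q)'\le\beta$. Hence, for every pool, every real $\ell$, every $k\ge0$ and every member at distance $d\le\ell+k$,
\begin{equation}\label{eq:weak}
\mu q(d)\le e^{\beta k}\big(\mu q(\ell)+1/L\big).
\end{equation}
We choose further constants in the following order.
\begin{itemize}
\item Take $\alpha\in(0,1)$ with $1-\alpha+\alpha\ln\alpha>b$. Put $z=\alpha/8$, $\kappa=\alpha/100$ and $\tau=\lceil100L/\alpha\rceil$.
\item Take $\eta\in(0,\kappa/6]$ so small that $z^{2\eta}\ge1/e$ and that $\tau_0=\lceil96\eta L\rceil$ satisfies $2\tau_0\exp(e^{6/\kappa})\le L$ for large $L$.
\item Take $s\ge2$ so large that $4(\tau\mu+1)\mu e^{4\tau-s\eta L}\le e^{-L}$. This is possible because $\mu\le e^L$.
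\item Put $\eps_0=\frac12\min\{e^{-s},z^2\}$ and $c=\eps_0/8$.
\end{itemize}
Let $D_t$ be the smallest distance in the population after $t$ iterations. A \emph{block} consists of $\tau$ generations.

\begin{lemma}\label{lem:block}
From any population with $D_0=D\le\eps_0n$, we have $\Pr(D_{\tau\mu}<D+\eta L)\le e^{-2\eta L}$.
\end{lemma}
\begin{proof}
Put $\ell_i=D+i\eta L$ and $\ell^*=D+\kappa L\le2\eps_0n$. For a multiple $t_0$ of $\tau_0\mu$, the \emph{family of $t_0$} consists of the descendants of the individuals that have distance less than $\ell_3$ at time $t_0$. Call the block \emph{regular} as long as the following hold.
\begin{enumerate}
\item[(R1)] For $i\in\{0,2,3\}$, no individual at distance at least $\ell_i$ gets a descendant at distance at most $\ell_{i-1}$ during the block.
\item[(R2)] No family has a member at distance more than $\ell^*$ during its first $2\tau_0$ generations.
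\end{enumerate}
Apply Lemma~\ref{lem:speed}(b) at every time of the block. Apply Lemma~\ref{lem:speed}(a), with $6/\kappa$ in place of $s$, to each of the $O(1)$ families. This shows that regularity fails with probability $O(e^{-L})$.

In a regular block we have $D_t>\ell_{-1}$, and so $\mu q(\ell_{-1})\le1$ and $\rho_t:=r(\ell_{-1})\le1$. If in addition $D_t>\ell_2$ at some time, then $D_{\tau\mu}>\ell_1$ by (R1). It remains to bound the probability of the event $\mathcal E$ that the block is regular and $D_t\le\ell_2$ throughout. Let $M_k$ be the number of individuals at distance at most $\ell^*+k$.

\medskip\noindent\emph{Step 1: a surviving best individual has many relatives.}
Follow one family for $2\tau_0$ generations. Let $f$ be its current size, and let $Q$ be the average of the weights $w_j=2^{D-d_j}$ over its living members. Set $Q=0$ as soon as the family dies out or regularity fails.

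The parent belongs to the family with probability $f/\mu$. Its offspring then has expected weight at most $2Q/3$, by~\eqref{eq:mgf} and $\ell^*\le n/64$. So adding the offspring multiplies $Q$ in expectation by at most $1-\frac{f}{3\mu(f+1)}\le1-\frac1{6\mu}$.

Now let $f$ and $Q$ refer to the pool. By~\eqref{eq:weak}, the removal probabilities $q_j$ of the family members differ by at most $(e^{2\kappa}-1+2/L)/\mu\le1/(24\mu)$. If $f\ge2$, then the removal changes $Q$ in expectation by
\[
\sum_jq_j\frac{Q-w_j}{f-1}=\sum_j(q_j-q_{\min})\frac{Q-w_j}{f-1}\le\frac{Q}{12\mu}.
\]
If $f=1$, then it cannot increase $Q$. Thus $\E_t(Q_{t+1})\le(1-\frac1{12\mu})Q_t$.

Initially $Q\le2^{\eta L}$. By the maximal inequality for supermartingales, with probability at least $1-e^{-4\eta L}$ we have $Q\le2^{\eta L}e^{-4\eta L}$ throughout the second half of the $2\tau_0$ generations. On $\mathcal E$, the best individual belongs to the family by (R1), so $Q\ge2^{-2\eta L}/f$. Therefore $M_0\ge f\ge e^{\eta L}$. Taking all families together, on $\mathcal E$ and outside an event of probability $O(e^{-4\eta L})$,
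\begin{equation}\label{eq:thick}
M_0\ge e^{\eta L}\qquad\text{for all }t\in[\tau_0\mu,\tau\mu].
\end{equation}

\noindent\emph{Step 2: the removal rate is high on average.}
For $0\le k\le K:=\lfloor(1-\alpha)/\beta\rfloor$, put
\[
P_k=\prod_{i=1}^k(\beta i+\alpha)^{-1},\qquad\gamma_k=e^{2\kappa+\beta k}.
\]
The sequence $P_k$ is nondecreasing. Comparison with an integral gives $\ln P_K=(1-\alpha+\alpha\ln\alpha-o(1))L/b\in(L,2L)$. Starting at time $\tau_0\mu$, define
\[
y_{\tau_0\mu}=-2L,\qquad y_{t+1}=\min\Big\{0,\;y_t+\frac{e^{\alpha/2-1}-\rho_t}{\mu}\Big\},\qquad V^k=L\,(\ln P_k+\gamma_ky-\ln M_k).
\]
Let $\vartheta$ be the first time from $\tau_0\mu$ on at which $M_0<e^{\eta L}$ or $D_t\le\ell_{-1}$. We apply Lemma~\ref{lem:barrier} with
\[
\Delta=L\big(\gamma_k(e^{\alpha/2-1}-\rho_t)/\mu-\Delta\ln M_k\big).
\]
Unless $\vartheta$ occurs at once, all $V^k$ start below $-1$. Before $\vartheta$ we have $\mu\ge M_k\ge e^{\eta L}$, so $|\Delta|=O(Le^{-\eta L})$.

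Suppose that $t<\vartheta$, that all $V^j\le0$, and that $V^k>-1$. Let $J=\lceil\ln L\rceil$. Then $k\ge J$, since $P_J\le\alpha^{-J}=e^{o(L)}$. As $y\le0$ and $\gamma_{k-j}\le\gamma_k$, we obtain for $0\le j\le J$ that
\[
\frac{M_{k-j}}{M_k}\ge e^{-1/L}\frac{P_{k-j}}{P_k}\ge e^{-1/L}\big(\beta(k-J)+\alpha\big)^j .
\]
Exactly $j$ bits flip with probability at least $(1-o(1))e^{-1}/j!$. In that case a parent counted by $M_{k-j}$ has an offspring counted by $M_k$. By~\eqref{eq:weak}, this offspring survives with probability $1-O(1/\mu)$, and every individual counted by $M_k$ has removal rate at most $\gamma_k(\rho_t+1/L)=O(1)$. Summing over $j$ and using~\eqref{eq:log},
\[
\G\ln M_k\ge e^{\beta k+\alpha-1}-\gamma_k\rho_t-o(1)\ge\gamma_k\big(e^{3\alpha/4-1}-\rho_t\big)-o(1).
\]
So $\rho_t$ cancels, and we get $\mu\E_t(\Delta)\le-\alpha L/12$ and $\mu\E_t(\Delta_+)=O(L)$. By Lemma~\ref{lem:barrier}, all $V^k$ stay nonpositive until $\vartheta$ or the end of the block, except with probability $e^{-L}$.

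Since $P_K>\mu\ge M_K$, the inequality $V^K\le0$ forces $y<0$. Then the minimum in the definition of $y$ is always attained by its second term. Hence, on $\mathcal E$ and~\eqref{eq:thick}, outside an event of probability $e^{-L}$,
\begin{equation}\label{eq:high}
\frac1\mu\sum_{t<\tau\mu}\rho_t\ge e^{\alpha/2-1}(\tau-\tau_0)-2L\ge e^{\alpha/2-1}\tau-3L .
\end{equation}

\noindent\emph{Step 3: the best individuals cannot survive this rate.}
Let $S$ be the sum of $z^{d_j-D}$ over the individuals whose whole lineage in the block has distance less than $\ell_3$. As $\ell_3\le z^2n$, \eqref{eq:mgf} and~\eqref{eq:drift} give $\G S\le(e^{2z-1}-\rho_t)S$ while $D_t>\ell_{-1}$. Stopped when this fails, the process
\[
S_t\exp\Big(\frac1\mu\sum_{t'<t}(\rho_{t'}-e^{\alpha/4-1})\Big)
\]
is a supermartingale that starts at no more than $e^L$. On $\mathcal E$, (R1) gives $S_{\tau\mu}\ge z^{2\eta L}\ge e^{-L}$. So on $\mathcal E$, outside an event of probability $e^{-L}$, the left side of~\eqref{eq:high} is at most $e^{\alpha/4-1}\tau+3L$. This contradicts~\eqref{eq:high}, because $(e^{\alpha/2-1}-e^{\alpha/4-1})\tau\ge\alpha\tau/(4e)>6L$. Hence $\Pr(\mathcal E)=O(e^{-4\eta L})$.
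\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a block that starts with smallest distance $D$ and ends with smallest distance $D'$. Let $D''$ be the smallest distance of any string present or created in it, and put $\ell=\min\{D,\eps_0n\}$. By Lemma~\ref{lem:speed}(b) and the choice of $s$, we have $\Pr(\ell-D''\ge x)\le e^{-L-s(x-\eta L)}$. Therefore
\[
\E\big(e^{\ell-D''}\mathbf 1_{\{\ell-D''\ge\eta L\}}\big)\le2e^{(\eta-1)L}
\qquad\text{and}\qquad\E(e^{-D''})\le e^{L-\ell}.
\]
For $D\le\eps_0n$, Lemma~\ref{lem:block} now gives $\E(e^{D-D'})\le e^{-\eta L}+e^{\eta L}e^{-2\eta L}+2e^{(\eta-1)L}\le1/2$. Thus, for every $D$,
\[
\E(e^{-D'})\le\tfrac12e^{-D}+e^{L-\eps_0n}.
\]
The initial population satisfies $\E(e^{-D})\le\mu((1+1/e)/2)^n\le e^{L-\eps_0n}$. By induction, $\E(e^{-D})\le2e^{L-\eps_0n}$ at the start of every block. So any given block contains the optimum with probability at most $\E(e^{-D''})\le3e^{2L-\eps_0n}\le3e^{-6cn}$. A union bound over at most $e^{cn}$ blocks finishes the proof.
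\end{proof}

\subsection{Below the Threshold}
In this subsection $L=\ln\mu$. We fix $\delta\in(0,2)$ and assume
\begin{equation}\label{eq:range}
L=\omega(\ln\ln n),\qquad L\le n^{1/5},\qquad0<\sigma^2\le(2-\delta)L^3 .
\end{equation}
Fix $b\in(1,2)$ with $b^2<2/(2-\delta)$, and put $\beta=b/L$. Fix $\eta>0$ with $(1+\eta)/b\le1-10\eta$. By Lemma~\ref{lem:sel}, for large $n$, if at least $\mu/2$ individuals have distance at least $d'$, then
\begin{equation}\label{eq:strong}
r(d')\ge e^{\beta(d'-d)}r(d)\qquad\text{and}\qquad q(d)\le2/\mu\qquad\text{for all }d\le d'.
\end{equation}
The second bound holds for every offspring, so also $r(d)\le2$.

We measure progress by an integer \emph{level} $R\in[1,n/2]$. Let $N_R$ be the number of individuals at distance less than $R$, and put
\[
\eps=R/n,\qquad z_*=\sqrt{\eps/(1-\eps)},\qquad\lambda=e^{A_\eps(z_*)}=e^{2\sqrt{\eps(1-\eps)}-1}\in[1/e,1].
\]
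All estimates below are uniform in $R$. We first construct a smoothed version of $\ln N_R$ whose drift exceeds $\lambda-r(R)$.

\begin{lemma}\label{lem:head}
For each $R$ there are a number $\psi=1+o(1)$ and a weight function $v$ with values in $[0,1]$, vanishing for $d\ge R$, such that $H=\sum_jv(d_j)$ and $Y=\psi\ln H$ have the following properties.
\begin{enumerate}
\item[(a)] If $N_R\ge1$, then $|Y-\ln N_R|=o(L)$.
\item[(b)] If $N_R\le\mu/2$ and $H\ge\mu^\eta$, then $\G Y\ge\lambda-r(R)+\beta/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (b) we may use~\eqref{eq:strong} with $d'=R$. In particular, an offspring of positive weight survives with probability at least $1-2/\mu$. By~\eqref{eq:log}, it is enough for (b) to show
\begin{equation}\label{eq:head}
\psi\,\G H/H\ge\lambda-r(R)+\beta/3 .
\end{equation}

\noindent\emph{Case $\eps\le L^{-3}$.} Take $H=N_R$ and $\psi=e^\beta$, so (a) is clear. An offspring is an exact copy with probability $(1-1/n)^n\ge\lambda-O(L^{-3/2})$. The removal rate at distances below $R$ is at most $r(R)/\psi$. Since $\lambda\ge1/e>1/3$, this gives~\eqref{eq:head}.

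\smallskip\noindent\emph{Case $\eps>L^{-3}$.} Here $R>L^2$. Put $g=L^{0.6}$, $W=L^{0.5}$, $J=\lceil\ln L\rceil$ and $\psi=e^{\beta g/2}$. For $d<R$ let
\[
v(d)=\exp\big(-(d-R+g)_+^2/W\big).
\]
Then (a) holds, because $g^2/W=L^{0.7}$. For (b), we consider the contribution to~\eqref{eq:drift} of an individual at distance $d<R$.

Suppose first that $d>R-g/2$. Then $X=-1$ has probability at least $\eps/6$, and it multiplies the weight by at least $e^{(g-1)/W}$. So the births are at least $4v(d)$, while the removal rate is at most $2$. The contribution is at least $2v(d)$, which suffices for~\eqref{eq:head}.

Suppose now that $d\le R-g/2$. We claim that $\E(v(d+X))\ge(1-O(J^2/W))\lambda v(d)$. If $d<R-2g$, then the weight remains $1$ unless more than $g$ bits flip, and the claim follows. Otherwise, for $j,j'\le J$, exactly $j$ ones and $j'$ zeros flip with probability at least
\[
\big(1-O(1/L)\big)\,e^{-1}\frac{(1-\eps)^j\eps^{j'}}{j!\,j'!}.
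\]
Here we used $d-J\ge R-3g$ and $gJ/R=O(1/L)$. Such a mutation multiplies the weight by at least $e^{-s(j-j')-J^2/W}$, where $s=2(d-R+g)_+/W$. By the Cauchy--Schwarz inequality,
\[
\sum_{j\le J}\frac{((1-\eps)e^{-s})^j}{j!}\sum_{j'\le J}\frac{(\eps e^s)^{j'}}{j'!}
\ge\Big(\sum_{j\le J}\frac{(\eps(1-\eps))^{j/2}}{j!}\Big)^2=\big(1-O(1/L)\big)e\lambda .
\]
This proves the claim. The removal rate of the individual is at most $r(R)/\psi$. Since $\psi-1\ge L^{-0.4}/2$ dominates both $J^2/W$ and $\beta$, we obtain~\eqref{eq:head}.
\end{proof}

Next we compare $Y$ with the rest of the population. Let $m=\lceil2\ln L/\eta\rceil$. For $0\le i\le m$, put
\[
u_i=e^{-\eta i},\qquad\gamma_i=e^{u_i},\qquad z_i=z_*+(1-z_*)u_i,\qquad Z_i=\sum_jz_i^{(d_j-R)_+}.
\]
Then $\mu=Z_0\ge\dots\ge Z_m\ge N_R$. Let $a_m=0$ and $a_i=a_{i+1}+\eta u_i/\beta+2\ln L$. The assumption $b>1$ enters through the bound
\begin{equation}\label{eq:a0}
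a_0\le\frac{\eta}{(1-e^{-\eta})\beta}+2m\ln L\le(1-10\eta)L+o(L).
\end{equation}
For a \emph{slack} $\chi\in[\eta L,7\eta L]$, define
\[
V^i=\ln Z_i-a_i-\gamma_iY-\chi .
\]
Call the population \emph{safe} for $(R,\chi)$ if $N_R\ge1$ and all $V^i\le0$. By~\eqref{eq:a0}, the constraint $V^0\le0$ implies $eY\ge3\eta L-o(L)$. So every safe population satisfies
\begin{equation}\label{eq:many}
N_R\ge H\ge\mu^\eta .
\end{equation}

\begin{lemma}\label{lem:safe}
Keep $R$ and $\chi$ fixed, and let the population be safe. Then $|\Delta V^i|=O(\mu^{-\eta})$. If $V^i>-1$, then also $\G V^i\le-\beta/5$ and $\mu\E_t((\Delta V^i)_+)=O(1)$.
\end{lemma}
\begin{proof}
The first claim follows from~\eqref{eq:many}, as $H$ and $Z_i$ change by at most $1$. Let $V^i>-1$. Then $Z_i\ge e^{Y+\chi-1}\ge\mu^{\eta-o(1)}N_R$. Hence $N_R=O(L^{-2}Z_i)$, and in particular $N_R\le\mu/2$ and $r(R)\le2$.

We first bound the births of $Z_i$. Write $z=z_i$ and $\zeta=2/(nz)=O(L^{-3})$. We have
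\[
A_\eps(z)-A_\eps(z_*)=(1-\eps)\frac{(z-z_*)^2}{z}\le u_i,
\qquad
A_{\eps+k/n}(z)-A_\eps(z)=\frac kn\Big(\frac1z-z\Big)\le\zeta k\ln\frac1z .
\]
By~\eqref{eq:mgf}, a parent at distance $R+k$ with $k\ge0$ therefore contributes at most $\lambda\gamma_i(z^k)^{1-\zeta}$. By H\"older's inequality, these terms sum to at most $\lambda\gamma_i\mu^\zeta Z_i$. The other parents contribute at most $N_R$. So the births are at most $(\lambda\gamma_i+O(L^{-2}))Z_i$.

For the removals, let $k_i=u_i/\beta$ for $i<m$, and let $k_m=0$. We claim that the individuals at distance less than $R+k_i$ carry a share $O(L^{-2})$ of $Z_i$. For $i=m$ we saw this above. For $i<m$ we use $z_i/z_{i+1}\le e^\eta$, together with $V^{i+1}\le0$, $V^i>-1$ and $\gamma_{i+1}Y\le\gamma_iY$. The weight in question is then at most
\[
e^{\eta k_i}Z_{i+1}\le e^{\eta k_i+1-(a_i-a_{i+1})}Z_i=eL^{-2}Z_i .
\]
These individuals have the largest weights, so they also form a share $O(L^{-2})$ of the population. Thus~\eqref{eq:strong} applies with $d'=R+k_i$. Every other individual has removal rate at least $e^{\beta k_i}r(R)\ge(\gamma_i-O(L^{-2}))r(R)$. Altogether,
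\[
\G\ln Z_i\le\gamma_i\big(\lambda-r(R)\big)+O(L^{-2}).
\]
Subtracting $\gamma_i\G Y$ and using Lemma~\ref{lem:head}(b), we get $\G V^i\le-\beta/4+O(L^{-2})\le-\beta/5$.

Finally, $V^i$ increases only through births of $Z_i$ and removals from $H$. Per generation these have expectation $O(Z_i)$ and $O(H)$, which gives the last claim.
\end{proof}

A safe population with minimal slack makes steady progress towards the next level.

\begin{lemma}\label{lem:progress}
Let $R\ge2$, and put $N=N_R$, $N'=N_{R-1}$, $\theta=e^{-\beta}$ and $U=N'N^{-\theta}$. If the population is safe for $(R,\eta L)$ and $N'<\mu^{-2\eta}N$, then $\G U\ge\eps/8$, and the next value of $U$ is $O(\mu^{-\eta})$.
\end{lemma}
\begin{proof}
The second claim follows from~\eqref{eq:many} and $N^{1-\theta}\le\mu^\beta\le e^2$. For the first, let $p=(1-1/n)^n$ and $\rho=r(R-1)$. As $N'\le\mu/2$, we may use~\eqref{eq:strong} with $d'=R-1$. In particular, $\rho\le2$. Counting exact copies and one-bit improvements gives
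\[
\G N'\ge(p-\theta\rho-2/\mu)N'+\eps N/6 .
\]
A parent at distance $R-1$ has an offspring counted by $N$ with probability at most $p+\eps$. For a parent at distance $R+k$ with $k\ge0$, this probability is at most $\binom{R+k}{k+1}n^{-k-1}\le\eps^{k+1}\le\eps z_m^k$. Moreover, $V^m\le0$ gives $Z_m\le\mu^{\eta+o(1)}N$. Hence
\[
\G N\le N'+(p+\eps)N+\eps Z_m-\rho(N-N')\le\big(p-\rho+3\mu^{-2\eta}+\eps\mu^{\eta+o(1)}\big)N .
\]
The function $x^{-\theta}$ is convex, and one iteration multiplies $N^{-\theta}$ by a factor in $[1-1/N,1+2/N]$. So
\[
N^\theta\Delta U\ge\Big(1-\frac1N\Big)\Delta N'-\frac3N(\Delta N')_--\theta N'\frac{\Delta N}N .
\]
We take expectations and use $\mu\E_t((\Delta N')_-)\le2N'$. The terms $\theta\rho N'$ cancel, and
\[
N^\theta\G U\ge N'\big((1-\theta)p-O(\mu^{-\eta})\big)+\eps N\big(\tfrac16-\mu^{-\eta+o(1)}\big)\ge\eps N/8,
\]
because $(1-\theta)p=\Omega(1/L)$.
\end{proof}

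\begin{theorem}\label{thm:upper}
Fix $\delta\in(0,2)$. If $\ln\mu=\omega(\ln\ln n)$, $\ln\mu\le n^{1/5}$ and $0<\sigma^2\le(2-\delta)\ln^3\mu$, then $T=O(\mu n\ln^2\mu)$ w.h.p.
\end{theorem}
\begin{proof}
We maintain a pair $(R,\chi)$ for the analysis, starting with $R=\lfloor n/2\rfloor$ and $\chi=7\eta L$. After each iteration we replace $\chi$ by $\max\{\eta L,\chi-\beta/(8\mu)\}$. If then $\chi=\eta L$ and $N_{R-1}\ge\mu^{-2\eta}N_R$, we \emph{advance}: we decrease $R$ by one and reset $\chi$ to $7\eta L$. We stop when $R=1$ or when the population is no longer safe.

Advancing increases no $V^i$. Indeed, $Z_i$ does not increase, since $z_i$ is nondecreasing in $R$. By Lemma~\ref{lem:head}(a), $\gamma_iY$ drops by at most $e(2\eta+o(1))L\le6\eta L$, and the reset of $\chi$ makes up for this.

Initially $N_R\ge\mu/3$ w.h.p., and then all $V^i\le-1$. By Lemma~\ref{lem:safe}, we may apply Lemma~\ref{lem:barrier} with $\nu=\beta/5-\beta/8$, $B=O(1)$ and $\xi=O(\mu^{-\eta})$. For any $t_1=O(\mu nL^2)$, safety is lost within $t_1$ iterations with probability at most $(m+1)(t_1+1)\exp(-\Omega(\mu^\eta/L))$. This is $o(1)$ by~\eqref{eq:range}.

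On each level, $\chi$ reaches $\eta L$ within $O(\mu L^2)$ iterations. By Lemma~\ref{lem:progress} and optional stopping, the expected further wait until we advance or stop is $O(\mu^{1-\eta}n/R)$. These waits sum to $O(\mu^{1-\eta}n\log n)=o(\mu n)$ in expectation, so their sum is at most $\mu n$ w.h.p. Hence w.h.p.\ we reach $R=1$ with a safe population within $O(\mu nL^2)$ iterations. By~\eqref{eq:many}, this population contains $1^n$.
\end{proof}

\subsection{The Best Population Size}
We now count evaluations until the optimum is first evaluated. Each iteration uses $\mu+1$ of them, in a fixed order.

\begin{corollary}\label{cor:cost}
\leavevmode
\begin{enumerate}
\item[(a)] If $\sigma^2=O(\log^3n)$, then for a suitable $\mu$ polynomially many evaluations suffice w.h.p. If $\sigma^2=\omega(\log^3n)$, then every polynomial budget fails w.h.p., for every $\mu$.
\item[(b)] Let $\sigma^2=\omega(\log^3n)$ and $\sigma^2\le\sqrt n$, and fix $\delta\in(0,1)$. For a suitable $\mu$, a budget of $\exp((1+\delta)(2\sigma)^{2/3})$ evaluations suffices w.h.p. For every $\mu$, a budget of $\exp((1-\delta)(2\sigma)^{2/3})$ fails w.h.p.
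\end{enumerate}
\end{corollary}
\begin{proof}
Let $L_*=(\sigma^2/2)^{1/3}$, so that $2L_*=(2\sigma)^{2/3}$. Theorem~\ref{thm:upper} gives $O(\mu^2n\ln^2\mu)$ evaluations. The positive claims follow by taking $\mu=n^k$ with a large constant $k$ in (a), and $\mu=\lceil e^{(1+\delta/2)L_*}\rceil$ in (b), where $\ln n=o(L_*)$.

For the negative claims, let $B=e^{o(n)}$ be the budget. If $\mu>B$, then only strings of the first iteration are evaluated. Each of them is uniformly distributed, so the success probability is at most $B2^{-n}$. Theorem~\ref{thm:lower} covers all $\mu\le B$ in (a), and all $\mu\le\sqrt B=e^{(1-\delta)L_*}$ in (b).

It remains to treat $\sqrt B<\mu\le B$ in (b). Then the budget lasts for at most one generation. Give distance $d$ the weight $e^{-d}$. As in Lemma~\ref{lem:speed}, the strings created up to the end of this generation have expected total weight at most $\mu((1+1/e)/2)^n\exp(e^e)=o(1)$. The optimum has weight $1$, so w.h.p.\ it is not among them.
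\end{proof}

\section{Conclusions}
On OneMax with reevaluated Gaussian noise and mutation rate $1/n$, the \EA{} tolerates variance $(2+o(1))\ln^3\mu$, for all population sizes with $\ln\mu=\omega(\ln\ln n)$ and $\ln\mu\le n^{1/5}$. In this range, squaring the population size multiplies the tolerable variance by only eight. It follows that the superpolynomial advantage of the compact genetic algorithm found in~\cite{FKKS} already appears at variance $\omega(\log^3n)$. Far less noise is needed than would hide the difference between good and bad strings. It is enough that selection can no longer protect the best class against mutation.

Our results are asymptotic, and the proofs do not give useful estimates for small populations. We have not determined the width of the critical window or the exact runtime below it. It would also be interesting to locate the threshold for other mutation rates and other noise distributions.

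\end{document}
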